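# High-Accuracy $p$-Norm and Superquadratic Flows via Polylogarithmically Many Laplacian Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a large class of nonlinear network problems reduces to polylogarithmically many linear ones. For every fixed $1<p<\infty$, a minimum $p$-norm flow in a weighted undirected $n$-node graph, together with dual potentials, can be computed to relative accuracy $\varepsilon$ by a randomized algorithm that makes $\operatorname{polylog}(n/\varepsilon)$ Laplacian solves on reweighted copies of the same graph. Previous bounds on the number of solves were polynomial in $n$ for every $p\ne2$. The reduction extends to edge-dependent convex costs that satisfy a superquadratic growth condition. These include sums of shifted powers with exponents between $2$ and $p$.

For polynomially bounded data and inverse-polynomial accuracy, we obtain $p$-norm flows in $n^{o(1)}\mathrm{SQ}(G)$ rounds when the topology is known, where $\mathrm{SQ}(G)$ is the shortcut quality. We prove a lower bound of $\widetilde\Omega(\mathrm{SQ}(G))$ rounds on every network, so this is almost universally optimal. For the same inputs we obtain $n^{o(1)}(\sqrt n+D)$ rounds in CONGEST, $n^{o(1)}$ rounds in HYBRID, and nearly linear work with polylogarithmic depth on a PRAM.

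The main technical step is an algorithm that approximately minimizes electrical energy subject to edge capacities. The only property of graphs that it uses is the localization of electrical flows.

## 1 Introduction

An algorithm in the Laplacian paradigm solves a sequence of linear systems, reweighting the graph between solves. Its cost is the cost of one solve times the number of solves. In distributed computing the first factor is now well understood. Forster et al. [FGL+21] solve a Laplacian system in $n^{o(1)}(\sqrt n+D)$ CONGEST rounds on a network of diameter $D$. Anagnostides ⓡ Lenzen ⓡ Haeupler ⓡ Zuzic ⓡ Gouleakis [ALHZG] reduce this to $n^{o(1)}\mathrm{SQ}(G)$ rounds when the topology is known, and show that $\widetilde\Omega(\mathrm{SQ}(G))$ rounds are needed on every network $G$. They close with the hope that their solver will speed up other optimization problems.

The obstacle is the second factor. The simplest nonlinear relative of an electrical flow is a flow of minimum $p$-norm. For $p>2$ on a graph with $m$ edges, the algorithm of Adil, Kyng, Peng and Sachdeva [AKPS24] uses about $m^{(p-2)/(3p-2)}$ solves to reach high accuracy. This exponent approaches $1/3$ as $p$ grows. On a network with $\mathrm{SQ}(G)=n^{o(1)}$, such a factor removes the benefit of a universally optimal solver. This leads to our main question:

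> *How many linear Laplacian systems does it take to solve a nonlinear one?*

We show that polylogarithmically many suffice, for every fixed $p\in(1,\infty)$ and for a general class of superquadratic costs. All the systems are supported on the original graph, so the reduction applies to any distributed or parallel solver.

### 1.1 Overview of our Contributions and Techniques

#### 1.1.1 The Capacitated Least-Squares Problem

Our basic primitive takes a demand that can be routed with congestion at most $1$ and, by the same flow, with electrical energy at most $1$. It routes the demand with polylogarithmic congestion and energy. Capacities and resistances may be unrelated. Section 3 solves this problem with polylogarithmically many Laplacian solves, in three steps.

First, we add a penalty $2^j\pi$ to the resistances, for $O(\log m)$ values of $j$. The resulting electrical flows form a ladder. The bottom flow has small energy, the top flow is governed by $\pi$, and consecutive flows differ by an explicit circulation. Truncating the coefficients of these circulations gives a flow of small energy that is bounded on each edge by a *load* independent of the demand.

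Second, the localization theorem of Schild, Rao and Srivastava [SRS18] shows that the loads are small on average with respect to $\pi$. Multiplicative weights could turn this into a bound on every edge, but a few loads may be polynomially large, and this would force polynomially many iterations. We therefore discard the flow on overloaded edges, which leaves part of the demand unrouted.

Third, we make the unrouted demand cheap to route. The ladders also provide a test that recognizes cheap demands. We take the test for a slightly different instance and add its constraints to the multiplicative weights procedure. The new ladders then leave an error that passes the old test. The old test only influences the choice of $\pi$. It is never executed by the new routing procedure, and it does not enter the new approximation ratio. Hence neither cost nor error compounds over the $O(\log m)$ stages that lead from a trivial instance to the given one.

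#### 1.1.2 Almost Universally Optimal Nonlinear Solvers

For a differentiable convex function $\varphi:\mathbb R\to\mathbb R$, write
$$\mathcal B_\varphi(a,t)=\varphi(a+t)-\varphi(a)-\varphi'(a)t .$$
For $\kappa\ge1$, we call $\varphi$ **$\kappa$-superquadratic** if it is not affine and
$$\mathcal B_\varphi(a,st/\kappa)\le s^2\,\mathcal B_\varphi(a,t)\qquad\text{for all }a,t\in\mathbb R,\ s\in[-1,1].\tag{1}$$
This property is preserved by sums, positive multiples, invertible affine substitutions, and the addition of linear terms. For $p\ge2$, the function $|t|^p$ is $8p$-superquadratic (Section 2). So every edge may have its own sum of shifted powers with exponents in $[2,p]$.

Let $B$ be the edge-node incidence matrix of a connected graph $G$, and let $b\perp\mathbf 1$ be a demand.

**Theorem 1.1.** *Suppose that every edge $e$ has a $\kappa$-superquadratic cost $\varphi_e$. Consider either of the problems*
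$$\text{(F)}\ \ \min_{B^\top f=b}\sum_e\varphi_e(f_e),\qquad\qquad\text{(P)}\ \ \min_x\sum_e\varphi_e((Bx)_e)-b^\top x .$$
*Given a feasible point, an upper bound $\nu_0$ on its optimality gap, and $\varepsilon\in(0,1/2]$, a randomized algorithm finds with high probability a feasible point with gap at most $\varepsilon\nu_0$. It uses $(\kappa\log(n/\varepsilon))^{O(1)}$ Laplacian solves on reweighted copies of $G$.*

The optimality condition of (P) is the nonlinear Laplacian system $B^\top\varphi'(Bx)=b$. For $p$-norms, duality also covers the exponents below $2$. Let $q=p/(p-1)$ and $\bar p=\max\{p,q\}$.

**Theorem 1.2.** *Let $1<p<\infty$, let $c$ be a vector of positive capacities, and let $b\ne0$. With $(\bar p\log(n/\varepsilon))^{O(1)}$ Laplacian solves on reweighted copies of $G$, a randomized algorithm finds with high probability a flow $f$ with $B^\top f=b$ and potentials $x$ such that*
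$$b^\top x\ \ge\ (1-\varepsilon)\,\|f/c\|_p\,\|c\,Bx\|_q\ >0 .$$
*By Hölder's inequality, both are then optimal up to a factor $1-\varepsilon$.*

These two theorems are stated for real arithmetic and exact solves. The rest of the work consists of a similar number of edgewise computations, products with $B$ or $B^\top$, and global sums. For polynomially bounded instances, approximate solves suffice.

**Theorem 1.3.** *Fix a constant $c_0$, and consider either of the following tasks on the network $G$.*

*(a) Solve (F) to additive error $n^{-c_0}$. Here the costs are twice differentiable and $\kappa$-superquadratic with $\kappa\le n$. They satisfy $n^{-O(1)}\le\varphi_e''(t)\le(n+|t|)^{O(1)}$, and $|\varphi_e'(0)|,|b_v|\le n^{O(1)}$.*

*(b) Find a flow whose norm $\|f/c\|_p$ is at most $1+n^{-c_0}$ times the minimum. Here capacities and demands are integers of magnitude $n^{O(1)}$, and $\kappa:=\bar p\le n$.*

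*In both tasks, each demand must be met up to an additive $n^{-c_0}$. They can be solved with high probability within $\kappa^{O(1)}$ times the following bounds:*

- *$n^{o(1)}\mathrm{SQ}(G)$ rounds in Supported-CONGEST;*
- *$n^{o(1)}\min\{\operatorname{poly}(\mathrm{SQ}(G)),\sqrt n+D\}$ rounds in CONGEST;*
- *$n^{o(1)}$ rounds in HYBRID;*
- *$\widetilde O(m)$ work and $\operatorname{polylog}n$ depth on a PRAM, provided in (a) that $\varphi_e$ and $\varphi_e'$ can be evaluated in polylogarithmic time.*

Taking $p=\Theta(\varepsilon^{-1}\log n)$ in (b) gives a $(1+\varepsilon)$-approximation of the minimum congestion, that is, of undirected maximum flow. This is a candidate problem named in [ALHZG, Section 5].

**Proposition 1.4.** *For every network $G$ and every $p\in(1,\infty)$, task (b) requires $\widetilde\Omega(\mathrm{SQ}(G))$ rounds in CONGEST and Supported-CONGEST. This holds even for approximation factor $2$, demand error $1/(2n)$ and success probability $2/3$.*

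Thus, for $\bar p=n^{o(1)}$, our algorithm for (b) is universally optimal up to a factor $n^{o(1)}$ when the topology is known. The same holds in CONGEST on networks with $\mathrm{SQ}(G)=n^{o(1)}$. For fixed $p$, the factor $n^{o(1)}$ comes from the linear solver. The exponents of our polylogarithmic factors are in the hundreds, and we have not optimized them.

### 1.2 Further Related Work

Our outer loop is the iterative refinement method of Adil, Kyng, Peng and Sachdeva [AKPS19, AKPS24]. Their inner loop builds on the width reduction of Christiano et al. [CKM+11]. Jambulapati, Liu and Sidford [JLS22] replace $m$ by $n$ in the number of solves. These algorithms apply to arbitrary matrices, whereas ours needs localization.

Sequentially, $p$-norm flows can be computed in almost-linear time [CKL+22], following [KPSW19]. Wice [Wic26] gives nearly linear time for minimum-cost flow. The algorithms of [CKL+22, Wic26] take many dependent steps. In parallel, Haeupler et al. [HJL+25] approximate undirected minimum-cost flow in depth $n^{o(1)}$ for constant accuracy. Distributed approximations are known for maximum flow [GKK+15] and transshipment [RGH+22], with polynomial dependence on $1/\varepsilon$. Liu, Sidford and Tu [LST26] use polylogarithmically many Laplacian solves for a different problem, M-matrix scaling. Livne [Liv26] studies $p$-Laplacian solvers that need few linear solves in experiments.

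The closest technique is that of Goranci et al. [GHR+24]. They combine localization, $\ell_1$-sketching and multiplicative weights to build an oblivious routing from $\widetilde O(\sqrt m)$ electrical routings, and we use the same three ingredients. See also the recent work [SER26] on routing with a single electrical network.

Repeatedly routing a residual demand is an idea of Sherman [She13]. Building an approximator with the help of a cruder one appears in [Pen16, RGH+22]. Our ladder is inspired by the real interpolation method [BL76]. What we add is the way in which the old test controls the discarded flow, for energy and congestion at once.

## 2 Preliminaries

**General notation.** Graphs are simple, connected and undirected. Products, quotients, powers, absolute values and inequalities of vectors are coordinatewise. For a matrix $X$, the matrix $|X|$ has entries $|X_{ij}|$. For a positive vector $w$, we put $\|x\|_w=(\sum_ew_ex_e^2)^{1/2}$. We write $\mathbf 1_S$ for the indicator of a set $S$, $\bar S$ for its complement, and $\operatorname{avg}_i$ for a uniform average.

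**Communication models.** In CONGEST, every edge carries $O(\log n)$ bits per round. In Supported-CONGEST, the nodes also know the topology, but not the input. In HYBRID, each node may additionally exchange $O(\log n)$ messages per round with arbitrary nodes. The data of an edge are known to its endpoints. The shortcut quality $\mathrm{SQ}(G)$ is the least $Q$ such that every family of disjoint connected parts has shortcuts whose congestion and dilation sum to at most $Q$. We use it only through $D=\widetilde O(\mathrm{SQ}(G))$ and the next two results.

**Theorem 2.1** ([ALHZG, Theorems 1.2 and 1.3], [FGL+21], [PS14]). *A Laplacian system on $G$ with polynomially bounded integer weights can be solved with high probability, to relative error $n^{-O(1)}$ in the Laplacian norm, within each of the four bounds listed in Theorem 1.3.*

**Theorem 2.2** ([HWZ21], as stated in [ALHZG, Section 4]). *Deciding with probability at least $2/3$ whether a given subgraph of $G$ is connected and spanning requires $\widetilde\Omega(\mathrm{SQ}(G))$ rounds, even in Supported-CONGEST.*

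**Localized subspaces.** Let $\mathcal C\subseteq\mathbb R^m$ be a subspace and $w$ a positive vector. Let $\Pi_w$ be the orthogonal projection onto $w^{1/2}\mathcal C$, and let $P_w=w^{-1/2}\Pi_ww^{1/2}$. Then $P_wx$ is the point of $\mathcal C$ closest to $x$ in the norm $\|\cdot\|_w$. Moreover, $P_w(g/w)=0$ whenever $g\perp\mathcal C$. A *projection call* computes $P_wx$ for given $w$ and $x$.

**Definition 2.3.** A subspace $\mathcal C$ is *$\Lambda$-localized*, for an integer $\Lambda\ge1$, if the spectral norm of $|\Pi_w|$ is at most $\Lambda$ for every positive $w$.

**Theorem 2.4** ([SRS18, Theorem 1.5]). *For every $n$-node graph and every positive diagonal matrix $C$, the matrix $|C^{1/2}B(B^\top CB)^+B^\top C^{1/2}|$ has spectral norm $O(\log^2n)$.*

In other words, the cut space $\operatorname{im}B$ is $O(\log^2 n)$-localized, and a projection call for it is one Laplacian solve. By part (b) of the next lemma, the same holds for the cycle space $\ker B^\top$.

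**Lemma 2.5.** *If $\mathcal C$ is $\Lambda$-localized, then each of the following subspaces is $(\Lambda+1)$-localized. A projection call for it reduces to at most two calls for $\mathcal C$.*

*(a) The rescaled subspace $s\,\mathcal C$, for a positive vector $s$.*

*(b) The complement $\mathcal C^\perp$.*

*(c) The intersection $\mathcal C\cap g^\perp$, for any vector $g$.*

*(d) For any $k\ge0$, the space of all lifts of vectors in $\mathcal C$. A* lift *of $x$ is a family $(x'_{ej},x''_{ej})_{e\in[m],\,0\le j\le k}$ with $x'_{ej}+x''_{ej}=x_e$ for all $e$ and $j$.*

The proof is in Appendix A.1. In a graph, (d) replaces each edge by $k+1$ pairs of parallel edges connected in series.

**Powers.** For $p\ge2$ and $\varphi(t)=|t|^p$, [AKPS24, Lemma 2.5] states that
$$\tfrac p8|a|^{p-2}t^2+2^{-p-1}|t|^p\ \le\ \mathcal B_\varphi(a,t)\ \le\ 2p^2|a|^{p-2}t^2+p^p|t|^p.\tag{2}$$
For $|s|\le1$, the upper bound at $st/(8p)$ is at most $s^2(|a|^{p-2}t^2/32+8^{-p}|t|^p)$. This is at most $s^2$ times the lower bound at $t$. So $|t|^p$ is $8p$-superquadratic.

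## 3 The Capacitated Least-Squares Problem

Fix a $\Lambda$-localized subspace $\mathcal C\subseteq\mathbb R^m$ with $m\ge2$. We write $f\equiv f'$ if $f-f'\in\mathcal C$. For $\rho\in[1/m,1]^m$, define
$$N_\rho(f)=\max\{\|f\|_\infty,\|f\|_\rho\},\qquad \operatorname{opt}_\rho(f)=\min_{f'\equiv f}N_\rho(f').$$
For the cycle space with capacities scaled to $1$, the relation $f\equiv f'$ says that two flows route the same demand, and $\rho$ is the vector of resistances.

We use the following parameters. Each is $(\Lambda\log m)^{O(1)}$.
$$J=\lceil\log_2 3m\rceil,\qquad L=2+(2J+1)\Lambda,\qquad W=210L^4,\qquad K=4(J+1)W,$$
$$\delta=\frac1{32K^4},\qquad R=\frac W\delta,\qquad T=R^3 .$$

**Theorem 3.1.** *Let $\rho\in[1/m,1]^m$ and $\xi\in(0,1/2]$. There is a randomized preprocessing that uses $(\Lambda\log m)^{O(1)}\log(1/\xi)$ projection calls and succeeds with probability at least $1-\xi$. Afterwards, given any $f$ and $\tau>0$, we can compute $f'\equiv f$ with $(\Lambda\log m)^{O(1)}$ projection calls. If the preprocessing succeeded and $\tau\ge\operatorname{opt}_\rho(f)$, then $N_\rho(f')\le(K+1)\tau$.*

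### 3.1 Ladders of Projections

Let $\pi$ be a vector with $\pi\ge1/m$ and $\sum_e\pi_e\le3$. For integers $j\in[-J,J]$, put $w_j=\rho+2^j\pi$ and
$$A_j=I-P_{w_j},\qquad U_j=P_{w_j}\operatorname{diag}(2^j\pi/w_j),\qquad V_j=P_{w_j}\operatorname{diag}(\rho/w_j).$$
Thus $A_j=(I-U_j)-V_j$. The vector $A_jf$ satisfies $A_jf\equiv f$ and depends only on the coset $f+\mathcal C$.

**Lemma 3.2.** *For every $x$ and $j$,*
$$\|U_jx\|_\rho\le\|x\|_{2^j\pi},\qquad\|V_jx\|_{2^j\pi}\le\|x\|_\rho.\tag{3}$$
*Moreover, for $j<J$,*
$$A_{j+1}=A_j-\tfrac12U_{j+1}A_j.\tag{4}$$

*Proof.* The map $P_{w_j}$ does not increase $\|\cdot\|_{w_j}$. Hence $\|U_jx\|_\rho\le\|U_jx\|_{w_j}\le\|2^j\pi x/w_j\|_{w_j}\le\|x\|_{2^j\pi}$. The bound on $V_j$ is symmetric.

For (4), let $y=A_jf$. Then $w_jy\perp\mathcal C$, so $P_{w_{j+1}}(w_jy/w_{j+1})=0$. Since $w_{j+1}-w_j=2^j\pi$, we get
$$P_{w_{j+1}}y=P_{w_{j+1}}(2^j\pi y/w_{j+1})=\tfrac12U_{j+1}y.$$
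Finally, $A_{j+1}f=A_{j+1}y=y-P_{w_{j+1}}y$. ∎

We control all levels by the single nonnegative matrix
$$M=I+\tfrac13\mathbf 1\pi^\top+\sum_{j=-J}^J|U_j| .$$
Note that $|I-U_j|\le M$ entrywise. The rank-one term is needed only for finite precision.

**Lemma 3.3.** *We have $\|Mx\|_\pi\le L\|x\|_\pi$ and $M^\top x=\pi\,M(x/\pi)$ for every $x$. For $x\ge0$, we can use $O(J\log(m/\xi))$ projection calls to compute a vector that lies between $Mx$ and $\frac32Mx$ with probability at least $1-\xi$.*

*Proof.* Let $S_j=\operatorname{diag}(2^j\pi/w_j)^{1/2}$, whose entries are at most $1$. Then $\pi^{1/2}U_j\pi^{-1/2}=S_j\Pi_{w_j}S_j$. This matrix is symmetric, and its entrywise absolute value is at most $|\Pi_{w_j}|$. So $\pi^{1/2}M\pi^{-1/2}$ is symmetric, with norm at most $1+1+(2J+1)\Lambda=L$.

For the estimate we use the $\ell_1$-sketch of Indyk [Ind06]. If $\zeta$ has independent standard Cauchy entries, then $(U_j(\zeta x))_e$ is a Cauchy variable of scale $(|U_j|x)_e$. The median absolute value of $O(\log(m/\xi))$ samples is within a factor $1\pm0.1$ of this scale, for all $e$ and $j$ simultaneously, with probability at least $1-\xi$. Divide by $0.9$, sum over $j$, and add the two explicit terms. ∎

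From now on, an *estimate* of a nonnegative vector $y$ is any vector between $y$ and $2y$. We assume that all calls to Lemma 3.3 succeed.

**Definition 3.4.** A *ladder* for $\rho$ is a triple $(\pi,\lambda,\mu)$. Here $\pi$ is as above, $\lambda$ is an estimate of $M\mathbf 1$, and $\mu$ is an estimate of $M\lambda$. We call $\mu$ the *load*.

Since $M\ge I$, and by Lemma 3.3,
$$\mathbf 1\le\lambda\le\mu,\qquad\sum_e\pi_e\mu_e^2\le(2L)^4\sum_e\pi_e\le48L^4.\tag{5}$$

**Definition 3.5.** Let $\mathcal F$ be a family of ladders for $\rho$. A vector $f$ *passes the test of $\mathcal F$ at level $\tau$* if two conditions hold:

1. $\|f-P_\rho f\|_\rho\le\tau$.
2. For every ladder in $\mathcal F$ and every $j$, we can write $A_jf=u+v$ with $|u|\le\tau\lambda$ and $\|v\|_{2^j\pi}\le\tau$.

The family is *sound* if passing its test at level $\tau$ implies $\operatorname{opt}_\rho(f)\le K\tau$.

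The test depends only on the coset of $f$.

**Lemma 3.6.** *Every $f$ passes the test of every family at every level $\tau\ge\operatorname{opt}_\rho(f)$.*

*Proof.* We may assume $N_\rho(f)\le\tau$. Then $\|f-P_\rho f\|_\rho\le\|f\|_\rho\le\tau$. Take $u=(I-U_j)f$ and $v=-V_jf$. We have $|u|\le\tau M\mathbf 1\le\tau\lambda$, and (3) bounds $v$. ∎

Conversely, one ladder turns a vector that passes the test into an equivalent vector that is small except where the load is large. Given $f$ and $\tau$, let $u_j$ be $A_jf$ truncated coordinatewise to $[-\tau\lambda,\tau\lambda]$, and let $v_j=A_jf-u_j$. Define
$$\hat f=A_Jf+\tfrac12\sum_{j=-J}^{J-1}U_{j+1}u_j.\tag{6}$$

**Lemma 3.7.** *Suppose that $f$ passes, at level $\tau$, the test of a family containing the ladder. Let $\sigma=2(J+1)\tau$. Then $\hat f\equiv f$, $|\hat f|\le\sigma\mu$ and $\|\hat f\|_\rho\le\sigma$.*

*Proof.* Each $U_j$ maps into $\mathcal C$, so $\hat f\equiv f$. Truncation minimizes $|v_j|$ in every coordinate, so $\|v_j\|_{2^j\pi}\le\tau$. Since $2^J\pi\ge\mathbf 1$, this gives $\|v_J\|_\infty\le\tau$. By (6),
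$$|\hat f|\le\tau\mathbf 1+\tau\lambda+\tfrac\tau2\sum_j|U_j|\lambda\le\tau\mathbf 1+\tau M\lambda\le2\tau\mu.$$

Summing (4) over $j$ gives a second expression for the same vector:
$$\hat f=A_{-J}f-\tfrac12\sum_{j=-J}^{J-1}U_{j+1}v_j.$$
By (3), $\|U_{j+1}v_j\|_\rho\le\sqrt2\,\tau$. Also $2^{-J}\pi\le1/m\le\rho$, and $A_{-J}f$ minimizes $\|\cdot\|_{w_{-J}}$ on the coset of $f$. Hence
$$\|A_{-J}f\|_\rho\le\|A_{-J}f\|_{w_{-J}}\le\|f-P_\rho f\|_{w_{-J}}\le\sqrt2\,\tau .$$
Altogether, $\|\hat f\|_\rho\le\sqrt2(J+1)\tau\le\sigma$. ∎

### 3.2 Choosing the Weights

Let $\rho,\rho'\in[1/m,1]^m$ satisfy $\rho\le\rho'\le2\rho$. Suppose that we have a sound family $\mathcal F'$ of at most $T$ ladders for $\rho'$. We index these *old* ladders by $a$, and we put
$$Q_a=\operatorname{diag}(1/\lambda_a)\,M_a .$$
This matrix is nonnegative, and its row sums are at most $1$. Lemma 3.3 provides estimates of products with $Q_a$ and with $Q_a^\top$.

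We build *new* ladders $(\pi_i,\lambda_i,\mu_i)$ for $\rho$, for $i=1,\dots,T$, by multiplicative weights. There is one expert for each coordinate $e$ and one for each pair $(a,e)$. All weights start at $1$. Round $i$ proceeds as follows.

1. Normalize the weights to total $1$. Let $d_0\in\mathbb R^m$ be the part on the coordinate experts, and let $d_a\in\mathbb R^m$ be the part on the experts $(a,\cdot)$.
2. Let $\pi_i$ be $\mathbf 1/m+d_0$ plus the sum over $a$ of estimates of $Q_a^\top d_a$. Then $\sum_e\pi_{i,e}\le3$.
3. Compute $\lambda_i$ and $\mu_i$. Let $O_i=\{e:\mu_{i,e}>R\}$ be the set of *overloaded* coordinates.
4. For each $a$, compute an estimate $y_{i,a}$ of $Q_a(\mathbf 1_{O_i}\mu_i)$.
5. Give expert $e$ the gain $\min\{\mu_{i,e},R\}$. Give expert $(a,e)$ the gain $\min\{R\,y_{i,a,e},R^2\}$. Multiply each weight by $1+\text{gain}/R^2$.

Let $S_{i,a}$ be the set of $e$ for which expert $(a,e)$ gains exactly $R^2$ in round $i$.

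**Lemma 3.8.** *The following bounds hold in every coordinate, for every old ladder $a$:*
$$\operatorname{avg}_i\mathbf 1_{\bar O_i}\mu_i\le W,\qquad\operatorname{avg}_i\mathbf 1_{O_i}\le\delta,\tag{7}$$
$$\operatorname{avg}_i\mathbf 1_{\bar S_{i,a}}Q_a(\mathbf 1_{O_i}\mu_i)\le\delta,\qquad\operatorname{avg}_i\mathbf 1_{S_{i,a}}\le\delta/R.\tag{8}$$

*Proof.* We have $R\,\mathbf 1_{O_i}\mu_i\le\mu_i^2$, $\mu_i\le\mu_i^2$, and $d_0+\sum_aQ_a^\top d_a\le\pi_i$. By (5), the mean gain in round $i$ under the normalized weights is at most
$$\langle d_0,\mu_i\rangle+2R\sum_a\langle Q_a^\top d_a,\mathbf 1_{O_i}\mu_i\rangle\le3\langle\pi_i,\mu_i^2\rangle\le144L^4 .$$
So the final total weight is at most $m(T+1)\exp(144L^4T/R^2)$.

Since $1+s\ge2^s$ on $[0,1]$, an expert with average gain $\gamma$ has final weight at least $2^{\gamma T/R^2}$. Using $T=R^3$ and $\ln(m(T+1))\le R$, we obtain $\gamma\ln2\le144L^4+1$. Hence $\gamma\le W$.

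For expert $e$, the gain is $\mu_{i,e}$ when $e\notin O_i$ and $R$ otherwise. This gives (7), because $W/R=\delta$. For expert $(a,e)$, the gain is at least $R\,(Q_a(\mathbf 1_{O_i}\mu_i))_e$ when $e\notin S_{i,a}$, and it is $R^2$ otherwise. This gives (8). ∎

### 3.3 Discarding the Overloaded Coordinates

Let $\mathcal F$ be the family of new ladders. Given $f$ and $\tau$, let $\hat f_i$ be the vector (6) for ladder $i$, and define
$$\bar f=\operatorname{avg}_i\mathbf 1_{\bar O_i}\hat f_i.\tag{9}$$
Computing $\bar f$ takes $O(TJ)$ projection calls and does not involve $\mathcal F'$. The next lemma is the heart of the paper.

**Lemma 3.9.** *If $f$ passes the test of $\mathcal F$ at level $\tau$, then*
$$N_\rho(\bar f)\le\tfrac12K\tau,\qquad\operatorname{opt}_\rho(f-\bar f)\le\tfrac14\max\{\tau,\operatorname{opt}_\rho(f)\}.$$

*Proof.* Let $o=\operatorname{opt}_\rho(f)$ and $\sigma=2(J+1)\tau$. The vector $\bar f$ depends only on the coset of $f$, so we may assume $N_\rho(f)=o$. By Lemma 3.7 and (7), we have $\|\bar f\|_\infty\le W\sigma=K\tau/2$ and $\|\bar f\|_\rho\le\sigma$. This proves the first claim.

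For the second claim, we use two representations of the part discarded in round $i$:
$$z_i=\mathbf 1_{O_i}\hat f_i,\qquad z_i'=f-\mathbf 1_{\bar O_i}\hat f_i .$$
Their difference is $z_i'-z_i=f-\hat f_i$, which lies in $\mathcal C$. The first is supported on the overloaded coordinates, and the second is bounded everywhere. Precisely,
$$|z_i|\le\sigma\mathbf 1_{O_i}\mu_i,\qquad\|z_i'\|_\infty\le o+R\sigma,\qquad\|z_i'-z_i\|_\rho\le o+\sigma.\tag{10}$$

Let $z=\operatorname{avg}_iz_i$. Then $z\equiv f-\bar f$. Cauchy–Schwarz and (7) give $z_e^2\le\delta\operatorname{avg}_i\hat f_{i,e}^2$ in every coordinate, so
$$\|z\|_{\rho'}\le\sqrt2\,\|z\|_\rho\le\sqrt{2\delta}\,\sigma.\tag{11}$$
We claim that $z$ passes the test of the old family at level $\tau'=\sqrt{2\delta}\,(o+2\sigma)$. The first condition of the test follows from (11).

Fix an old ladder $a$ and a level $j$. Write $A=(I-U)-V$ for the corresponding operators, which are defined with $\rho'$, and abbreviate $S_i=S_{i,a}$. Since $Az_i=Az_i'$, we may choose between the two representations separately in each round and each output coordinate:
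$$Az=\operatorname{avg}_i\big[\mathbf 1_{\bar S_i}Az_i+\mathbf 1_{S_i}Az_i'\big]=u+v,$$
where
$$u=\operatorname{avg}_i\big[\mathbf 1_{\bar S_i}(I-U)z_i+\mathbf 1_{S_i}(I-U)z_i'\big],\qquad v=-Vz-\operatorname{avg}_i\mathbf 1_{S_i}V(z_i'-z_i).$$

To bound $u$, recall that $|I-U|\le M_a=\operatorname{diag}(\lambda_a)Q_a$ and $Q_a\mathbf 1\le\mathbf 1$. By (8) and (10),
$$|u|\le\Big(\delta\sigma+\frac\delta R\,(o+R\sigma)\Big)\lambda_a\le\delta(o+2\sigma)\lambda_a\le\tau'\lambda_a .$$

To bound $v$, write $\|\cdot\|$ for the norm with weights $2^j\pi_a$. By (3) and (11), we have $\|Vz\|\le\sqrt{2\delta}\,\sigma$. By Cauchy–Schwarz in each coordinate, followed by (8), (3) and (10),
$$\big\|\operatorname{avg}_i\mathbf 1_{S_i}V(z_i'-z_i)\big\|^2\le\delta\operatorname{avg}_i\|V(z_i'-z_i)\|^2\le\delta\operatorname{avg}_i\|z_i'-z_i\|_{\rho'}^2\le2\delta(o+\sigma)^2 .$$
So $\|v\|\le\tau'$, and the claim follows.

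Finally, $\mathcal F'$ is sound, $\rho\le\rho'$, and $o+2\sigma\le K\max\{o,\tau\}$. Therefore
$$\operatorname{opt}_\rho(f-\bar f)\le\operatorname{opt}_{\rho'}(z)\le K\tau'\le K^2\sqrt{2\delta}\,\max\{o,\tau\}=\tfrac14\max\{o,\tau\}.\qquad∎$$

**Corollary 3.10.** *The new family $\mathcal F$ is sound, with the same parameter $K$.*

*Proof.* Suppose that $f$ passes the test at level $\tau$, and let $o=\operatorname{opt}_\rho(f)$. If $o\le\tau$, there is nothing to prove. Otherwise,
$$o\le N_\rho(\bar f)+\operatorname{opt}_\rho(f-\bar f)\le K\tau/2+o/4,$$
so $o\le K\tau$. ∎

*Proof of Theorem 3.1.* Let $\rho^{(t)}=\min\{\mathbf 1,2^t\rho\}$ for $t=J,J-1,\dots,0$. We have $\rho^{(J)}=\mathbf 1$, and $N_{\mathbf 1}$ is the Euclidean norm. So the empty family is sound for $\rho^{(J)}$.

Apply Section 3.2 with the pair $(\rho^{(t)},\rho^{(t+1)})$ for $t=J-1,\dots,0$. By Corollary 3.10, every stage produces a sound family. Each stage computes $O(T^2)$ estimates, and a union bound controls the failure probability. Lemma 3.9 holds for the last family.

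Given $f$ and $\tau$, put $x_0=f$. For $t=0,\dots,J-1$, let $\bar f_t$ be the vector (9) for $x_t$ and $2^{-t}\tau$, and put $x_{t+1}=x_t-\bar f_t$. Return
$$f'=\sum_{t<J}\bar f_t+(x_J-P_\rho x_J).$$
This vector is always equivalent to $f$.

If $\tau\ge\operatorname{opt}_\rho(f)$, then Lemmas 3.6 and 3.9 give by induction $\operatorname{opt}_\rho(x_t)\le2^{-t}\tau$ and $N_\rho(\bar f_t)\le2^{-t-1}K\tau$. The last term of $f'$ has $\|\cdot\|_\rho$-norm at most $2^{-J}\tau$. Since $\rho\ge1/m$, its $N_\rho$-norm is at most $\sqrt m\,2^{-J}\tau\le\tau$. Hence $N_\rho(f')\le(K+1)\tau$. ∎

## 4 Almost Universally Optimal Nonlinear Solvers

We now minimize $\varphi(f)=\sum_e\varphi_e(f_e)$ over a coset of a $\Lambda$-localized subspace $\mathcal C$. Every $\varphi_e$ is $\kappa$-superquadratic. By (1), each $\varphi_e$ grows at least quadratically in both directions, so the minimum $\varphi^*$ is attained.

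### 4.1 One Refinement Step

Fix a feasible point $f$ and a number $\nu>0$. Let $g=\nabla\varphi(f)$, and let $h_e(t)=\mathcal B_{\varphi_e}(f_e,t)$ for $t\ge0$. The function $h_e$ is convex and nondecreasing, with $h_e(0)=0$. It is unbounded, because otherwise it would vanish and (1) would make $\varphi_e$ affine.

Let $k=\lceil\log_2m\rceil$. For $0\le j\le k$, choose *thresholds* $\theta_{ej}>0$ with
$$2^{-j}\nu\le h_e(\theta_{ej})\le2^{1-j}\nu .$$
We describe a lift $(x',x'')$ by the rescaled coordinates
$$\alpha_{ej}=x'_{ej}/\theta_{ej},\qquad\beta_{ej}=2^{-j/2}x''_{ej}/\theta_{ej}.$$
There are $m'=2m(k+1)$ such coordinates. Let $\rho$ be $1/m'$ on the $\alpha$-coordinates and $1$ on the $\beta$-coordinates. In a graph, this replaces each edge by a series of gadgets. Each gadget is a capacitated edge in parallel with a resistor.

**Lemma 4.1.**

*(i) If $\sum_eh_e(|x_e|)\le\nu$, then $x$ has a lift with $N_\rho(\alpha,\beta)\le\kappa\sqrt{k+2}$.*

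*(ii) If $x$ has a lift with $N_\rho(\alpha,\beta)\le K_1$, then $\sum_eh_e(|x_e|/(2K_1))\le6\nu$.*

*Proof.* (i) Put $x'_{ej}=x_e$ if $|x_e|\le\theta_{ej}$, and put $x''_{ej}=x_e$ otherwise. The other entry of the pair is zero. Then $\|\alpha\|_\infty\le1$.

For $t>\theta_{ej}$ we have $h_e(\theta_{ej})\le(\kappa\theta_{ej}/t)^2h_e(t)$. This follows from monotonicity when $t\le\kappa\theta_{ej}$, and from (1) otherwise. Therefore $\beta_{ej}^2\le\kappa^2h_e(|x_e|)/\nu$. Summing gives $\|\beta\|_2^2\le(k+1)\kappa^2$. The $\alpha$-coordinates contribute at most $1$ to the squared $\rho$-norm.

(ii) Let $t_e=|x_e|/(2K_1)$. The coordinates with $j=0$ show that $t_e\le\theta_{e0}$. If $t_e\le\theta_{ek}$, then $h_e(t_e)\le2\nu/m$.

Otherwise, let $j\ge1$ be the least index with $t_e>\theta_{ej}$. Then $h_e(t_e)\le h_e(\theta_{e,j-1})\le2^{2-j}\nu$. Also $|x''_{ej}|\ge2K_1t_e-K_1\theta_{ej}\ge K_1\theta_{ej}$, so $\beta_{ej}^2\ge2^{-j}K_1^2$. Hence $h_e(t_e)\le4\nu\beta_{ej}^2/K_1^2$. Summing both cases over $e$ gives at most $2\nu+4\nu$. ∎

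**Lemma 4.2.** *There is $\eta=(\kappa\Lambda\log m)^{-O(1)}$, independent of $f$ and $\nu$, with the following property. One application of Theorem 3.1 yields $\Delta\in\mathcal C$ such that, if the application succeeds and $\nu\le\varphi(f)-\varphi^*$, then $\varphi(f+\eta\Delta)\le\varphi(f)-\eta\nu/2$.*

*Proof.* Compute $P_{\mathbf 1}g$. If it is zero, then $f$ is optimal and we return $\Delta=0$. Otherwise, a multiple $\Delta_0$ of it satisfies $\langle g,\Delta_0\rangle=-\nu$.

By Lemma 2.5(c), (d) and (a), the rescaled lifts of $\mathcal C\cap g^\perp$ form a $(\Lambda+3)$-localized subspace. Apply Theorem 3.1 to this subspace, to any lift of $\Delta_0$, and to $\tau=\kappa^2\sqrt{k+2}$. The output is a lift of some $\Delta\in\mathcal C$ with $\langle g,\Delta\rangle=-\nu$.

Suppose now that $\nu\le\Gamma:=\varphi(f)-\varphi^*$. Write $\mathcal B(x)=\sum_e\mathcal B_{\varphi_e}(f_e,x_e)$, and let $f+\Delta^*$ be a minimizer. Then $-\langle g,\Delta^*\rangle=\Gamma+\mathcal B(\Delta^*)$. Define
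$$\Delta^\circ=\frac{\nu}{\Gamma+\mathcal B(\Delta^*)}\,\Delta^*.$$
We have $\langle g,\Delta^\circ\rangle=-\nu$. The scaling factor is at most $1$, so convexity gives $\mathcal B(\Delta^\circ)\le\nu$. By (1) with $s=\pm1$, it follows that $\sum_eh_e(|\Delta^\circ_e|/\kappa)\le\nu$. By Lemma 4.1(i), $\Delta^\circ$ has a lift of norm at most $\tau$. This lift is in the same coset as the lift of $\Delta_0$.

The output of Theorem 3.1 therefore has norm at most $K_1:=2K\tau$, where $K$ is the parameter for the lifted subspace. Put $\eta=1/(48K_1^2\kappa^2)$. Apply (1) with $s=\pm2K_1\kappa\eta$, and then Lemma 4.1(ii):
$$\mathcal B(\eta\Delta)\le(2K_1\kappa\eta)^2\sum_eh_e\big(|\Delta_e|/(2K_1)\big)\le24K_1^2\kappa^2\eta^2\nu=\eta\nu/2 .$$
The claim follows from $\varphi(f+\eta\Delta)=\varphi(f)-\eta\nu+\mathcal B(\eta\Delta)$. ∎

### 4.2 Putting Everything Together

**Theorem 4.3.** *Let $\mathcal C$ be $\Lambda$-localized, and let all costs be $\kappa$-superquadratic. Given a point with gap at most $\nu_0$, we can find with high probability an equivalent point with gap at most $\varepsilon\nu_0$. This takes $(\kappa\Lambda\log(m/\varepsilon))^{O(1)}$ projection calls.*

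*Proof.* Start with $\nu=\nu_0$, and repeat the following. Compute $\Delta$ by Lemma 4.2. If the step $\eta\Delta$ decreases $\varphi$ by at least $\eta\nu/4$, accept it. Otherwise reject it and halve $\nu$.

A rejection shows that the gap is less than the current $\nu$. So the gap is always at most $2\nu$, and at most $8/\eta$ steps are accepted for each value of $\nu$. We stop when $2\nu\le\varepsilon\nu_0$, after $O(\eta^{-1}\log(1/\varepsilon))$ steps. Choose $\xi$ small enough for a union bound over these steps. ∎

*Proof of Theorem 1.1.* For (F), apply Theorem 4.3 to the cycle space. For (P), compute any flow $f_0$ with $B^\top f_0=b$. Then $b^\top x=\langle f_0,Bx\rangle$. Apply Theorem 4.3 to the cut space with the costs $\varphi_e(t)-f_{0,e}t$, and recover $x$ from $Bx$ with one more solve. ∎

*Proof of Theorem 1.2.* Divide flows by $c$. Let $\mathcal C$ be the rescaled cycle space, so that $\mathcal C^\perp=\{c\,Bx:x\in\mathbb R^n\}$. Let $f_0$ be a rescaled flow that routes $b$. Then $\langle c\,Bx,f\rangle=b^\top x$ for every $f\equiv f_0$. It suffices to find $f\equiv f_0$ and $z\in\mathcal C^\perp$ with
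$$\langle z,f\rangle\ge(1-\varepsilon)\|f\|_p\|z\|_q>0.\tag{12}$$
We first do this for $p\ge2$, for an arbitrary localized subspace $\mathcal C$ and any $f_0\notin\mathcal C$.

Let $\varphi(f)=\|f\|_p^p$ and $\varepsilon'=\varepsilon^2/(48m)$. Start the procedure of Theorem 4.3 at $f_0-P_{\mathbf 1}f_0$, and let $\nu_0$ be the cost of this point. Then $\nu_0\le m^{p/2}\varphi^*$. Stop as soon as $2\nu\le\varepsilon'\varphi(f)$. This takes $O(p\log m+\log(1/\varepsilon))$ halvings, and the final gap is at most $\varepsilon'\varphi(f)$.

Scale so that $\|f\|_p=1$. Put $g=|f|^{p-2}f$ and $y=P_{\mathbf 1}g$. Then $\|g\|_q=\langle g,f\rangle=1$ and $\|y\|_2\le\|g\|_2\le1$. By (2), for $0\le s\le1/p$,
$$\varphi(f-sy)\le1-ps\|y\|_2^2+3p^2s^2\|y\|_2^2 .$$
Taking $s=1/(6p)$ shows that $\|y\|_2^2\le12\varepsilon'$. Hence $\|y\|_q\le\sqrt m\,\|y\|_2\le\varepsilon/2$. The vector $z=g-y$ lies in $\mathcal C^\perp$, and it satisfies $\langle z,f\rangle\ge1-\varepsilon/2$ and $\|z\|_q\le1+\varepsilon/2$. This gives (12).

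For $p<2$, apply the case just proved with exponent $q$ to the subspace $\mathcal D=\mathcal C^\perp\cap f_0^\perp$ and the point $z_0=f_0-P_{\mathbf 1}f_0$. The subspace $\mathcal D$ is localized by Lemma 2.5. Also $\langle z_0,f_0\rangle>0$, so $z_0\notin\mathcal D$. We obtain $z\in z_0+\mathcal D\subseteq\mathcal C^\perp$ and $y\in\mathcal D^\perp=\mathcal C+\mathbb Rf_0$ with
$$\langle y,z\rangle\ge(1-\varepsilon)\|y\|_p\|z\|_q>0 .$$
Then $y\equiv tf_0$ for $t=\langle y,z\rangle/\langle f_0,z\rangle>0$, and $f=y/t$ satisfies (12). ∎

*Proof of Theorem 1.3.* Each coordinate used by the algorithm belongs to one edge of $G$, including the lifted coordinates and the experts. We store it at the endpoints of that edge. Coordinatewise operations and medians are then local. A product with $B$ or $B^\top$ takes $O(1)$ rounds, as does sharing an edge's random sample between its endpoints. A global sum takes $O(D)$ rounds in CONGEST and $O(\log n)$ rounds in HYBRID. On a PRAM, each of these operations has nearly linear work and polylogarithmic depth.

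By Lemma 2.5, every projection call reduces to $O(1)$ Laplacian solves on $G$. Appendix A.2 shows that polynomially bounded weights and error $n^{-O(1)}$ suffice. The bounds now follow from Theorem 2.1. ∎

**Lower bound in Supported-CONGEST.** Proposition 1.4 adapts the reduction from the spanning connected subgraph problem in [ALHZG]. The proof is in Appendix A.3.

## 5 Conclusions

Minimum $p$-norm flows and superquadratic flows need only polylogarithmically many Laplacian solves. Any improvement to distributed Laplacian solvers, such as removing the factor $n^{o(1)}$ or the need to know the topology, therefore carries over to these problems.

Our method does not cover general instances that mix subquadratic and superquadratic costs. It also does not cover one-sided barriers, so it does not give exact or directed maximum flow. Both extensions, and a version with small exponents, remain open.

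## References

[AKPS19] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA 2019.

[AKPS24] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Fast algorithms for $\ell_p$-regression. J. ACM, 2024. arXiv:2211.03963.

[ALHZG] I. Anagnostides ⓡ C. Lenzen ⓡ B. Haeupler ⓡ G. Zuzic ⓡ T. Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151.

[BL76] J. Bergh, J. Löfström. *Interpolation Spaces.* Springer, 1976.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

[CKM+11] P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC 2011.

[FGL+21] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. FOCS 2021.

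[GHR+24] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, A. R. Sricharan. Electrical flows for polylogarithmic competitive oblivious routing. ITCS 2024.

[GKK+15] M. Ghaffari, A. Karrenbauer, F. Kuhn, C. Lenzen, B. Patt-Shamir. Near-optimal distributed maximum flow. PODC 2015.

[HJL+25] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, S. Wang. Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. FOCS 2025.

[HWZ21] B. Haeupler, D. Wajc, G. Zuzic. Universally-optimal distributed algorithms for known topologies. STOC 2021.

[Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.

[JLS22] A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. STOC 2022.

[KPSW19] R. Kyng, R. Peng, S. Sachdeva, D. Wang. Flows in almost linear time via adaptive preconditioning. STOC 2019.

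[Liv26] O. E. Livne. A near-linear-time solver for graph $p$-Laplacian semi-supervised learning via continuation in $p$. arXiv:2607.03503.

[LST26] C.-H. Liu, A. Sidford, T.-W. Tu. Near-optimal parallel M-matrix scaling. arXiv:2610.22302.

[Pen16] R. Peng. Approximate undirected maximum flows in $O(m\operatorname{polylog}n)$ time. SODA 2016.

[PS14] R. Peng, D. Spielman. An efficient parallel solver for SDD linear systems. STOC 2014.

[RGH+22] V. Rozhoň ⓡ C. Grunau ⓡ B. Haeupler ⓡ G. Zuzic ⓡ J. Li. Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates. STOC 2022.

[SER26] Single electrical routing is an optimal oblivious routing. arXiv:2612.36280.

[She13] J. Sherman. Nearly maximum flows in nearly linear time. FOCS 2013.

[SRS18] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA 2018. arXiv:1708.01632.

[Wic26] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.

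## A Omitted Proofs

### A.1 Proof of Lemma 2.5

We compute the orthogonal projection of Definition 2.3 for each new subspace.

(a) It is $\Pi_{ws^2}$.

(b) We have $w^{1/2}\mathcal C^\perp=(w^{-1/2}\mathcal C)^\perp$, so the projection is $I-\Pi_{1/w}$.

(c) If $g\perp\mathcal C$, nothing changes. Otherwise the projection is $\Pi_w-zz^\top$, where $z$ is the unit vector in the direction of $\Pi_w(w^{-1/2}g)$. The matrix $|zz^\top|$ has norm $1$.

(d) Let the weights be $w'_{ej}$ and $w''_{ej}$. Put $r_{ej}=(1/w'_{ej}+1/w''_{ej})^{-1}$ and $r_e=\sum_jr_{ej}$. Consider the lift of $x$ given by
$$x'_{ej}=r_{ej}x_e/w'_{ej},\qquad x''_{ej}=r_{ej}x_e/w''_{ej}.$$
Its weighted norm is $\|x\|_r$, and it is orthogonal to all lifts of $0$ in the weighted inner product. So the projection equals $\Pi^0+E\,\Pi_rE^\top$.

Here $\Pi^0$ is the projection onto the weighted lifts of $0$. It is block diagonal, and each block is a $2\times2$ projection of rank one. The matrix $E$ has one column for each $e$, with entries $r_{ej}/\sqrt{r_ew'_{ej}}$ and $r_{ej}/\sqrt{r_ew''_{ej}}$. These columns are nonnegative and orthonormal. Thus $|\Pi^0|+E|\Pi_r|E^\top$ has norm at most $1+\Lambda$.

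In each case the formula also gives the claimed reduction. ∎

### A.2 Finite Precision

Consider the setting of Theorem 1.3. We call a quantity *polynomial* if it is at most $n^{O(1)}$. We call it *negligible* if it is at most $n^{-C}$, for a large constant $C$ that we choose last. The algorithm performs polynomially many operations, so we may add up negligible errors and take union bounds.

**Ranges.** In task (a), we start from the unweighted electrical flow, with a polynomial bound $\nu_0$. By strong convexity, all accepted iterates and their gradients are polynomial. By the two bounds on $\varphi_e''$, the numbers $\nu$, $\theta_{ej}$ and their inverses are polynomial. The thresholds are found by binary search.

In task (b), the algorithm minimizes a sum of $\bar p$-th powers. We rescale by $\nu^{1/\bar p}$ in each step, so that $\nu=1$. The scale factor and its inverse are polynomial. The stopping rule gives $\varphi(f)\le2/\varepsilon'$, so the gradient is polynomial. By (2), the thresholds and their inverses are polynomial too.

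**Projections.** All weights and their inverses are therefore polynomial. We scale the conductances and round them to polynomial integers with negligible relative error. Theorem 2.1 then computes $P_wx$ with error at most a negligible multiple of $\|x\|_2$.

It remains to justify the divisions by the norm of a projected gradient, in Lemma 2.5(c) and in the definition of $\Delta_0$. If $\nu$ is at most the gap, the proof of Lemma 4.2 gives $\nu\le\|P_{\mathbf 1}g\|_2\|\Delta^\circ\|_2$ and $|\Delta^\circ_e|\le\kappa\theta_{e0}$. So we may reject the step whenever the computed $\|P_{\mathbf 1}g\|_2$ is less than half of the resulting lower bound. In all remaining steps, the norms by which we divide are at least inverse-polynomial. For $p<2$, the additional hyperplane $f_0^\perp$ causes no difficulty, because $b$ is a nonzero integer vector.

**Preprocessing.** A ladder is defined by the stored vectors, and the analysis uses the exact operators for the stored $\pi$. So errors do not pass from one stage to the next. We only need valid estimates.

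Every entry of $M$ is at least $1/(3m)$, so $Mx\ge\|x\|_1\mathbf 1/(3m)$ for $x\ge0$. An error that is a negligible multiple of $\|x\|_1$ is therefore a negligible relative error in every coordinate. The Cauchy samples are polynomial with high probability, and they may be rounded. The slack between the factor $3/2$ in Lemma 3.3 and the factor $2$ in the analysis absorbs these errors and the upward rounding of $\pi$. We store the expert weights in floating point. Their rounding is absorbed by the slack in $(144L^4+1)/\ln2<W$.

**Routing and refinement.** Truncation is $1$-Lipschitz, so each vector (9) is computed with negligible error. Lemma 3.9 contracts by a factor $1/4$, while the proof of Theorem 3.1 needs only $1/2$. We reject the step if some $\bar f_t$ exceeds twice its guaranteed norm. This cannot happen when $\nu$ is at most the gap, and it keeps all numbers polynomial in the other case.

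The computed direction is thus within negligible distance of a vector of the exact coset. When $\nu$ is at most the gap, this vector has norm at most $K_1=2K\tau$. It then decreases the cost by at least $\eta\nu/2$, while acceptance requires only $\eta\nu/4$.

Each accepted step moves the iterate a negligible distance off its coset. This changes the demands and the optimal value negligibly, since the cost is polynomially Lipschitz on the relevant region in the units above. The final computation of the pair (12) uses a constant number of further projections and normalizations by quantities in the same polynomial range. For large enough $C$, the output meets the requirements of Theorem 1.3. ∎

### A.3 Proof of Proposition 1.4

It suffices to consider Supported-CONGEST. Suppose that an algorithm solves the task on $G$ in $t$ rounds.

Let $H$ be a subgraph of $G$. Give the edges of $H$ capacity $n^6$ and all other edges capacity $1$. Put demand $n-1$ at a fixed node and $-1$ at every other node.

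If $H$ is connected and spanning, routing on a spanning tree of $H$ gives $\|f/c\|_p\le\|f/c\|_1\le n^{-4}$. The output then carries at most $2n^{-4}$ on every edge outside $H$.

Otherwise, some component of $H$ misses the fixed node. The net flow across its boundary has magnitude at least $1/2$, even with the permitted demand errors. The boundary has at most $n^2/4$ edges, all outside $H$, so one of them carries at least $2n^{-2}$.

The nodes can distinguish the two cases in $O(D)$ further rounds. By Theorem 2.2, $t+O(D)=\widetilde\Omega(\mathrm{SQ}(G))$.

It remains to show that $t=\Omega(D)$. Let $s$ and $s'$ be at distance $D$, and consider the demands $\pm(\mathbf 1_s-\mathbf 1_{s'})$. Look at the edges leaving the ball of radius $\lfloor D/2\rfloor$ around $s$. In a correct output, the sign of their total flow determines the sign of the demand. Their endpoints are at distance at least $D/2-1$ from both $s$ and $s'$. If $t<D/2-2$, the joint output of these endpoints has the same distribution for both demands. It then cannot be correct with probability $2/3$ for both. Hence $t=\Omega(D)$, and so $t=\widetilde\Omega(\mathrm{SQ}(G))$. ∎
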